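# Optimal Mistake Bounds for Learning Beam Search Heuristics without a Level Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

A speedup classifier is a linear heuristic trained so that beam search reproduces the outputs of an expensive solver. Pan and Srikumar (2018) bound its mistakes when some heuristic, on its own, ranks the reference path first at every level. We assume only that some weight vector makes beam search return the reference, even when priorities are perturbed by less than $\gamma/2$. Let $D=R^2W^2/\gamma^2$, where $R$ bounds feature differences and $W$ bounds the weight norm. For depth $K$, width $b\ge2$, $n$ labels and $d$ features, we show that outside degenerate parameter ranges the optimal expected number of mistakes is
$$\Theta\Big(d\log\Big(1+\frac{D\min\{d,\log(Kbn)\}}{d}\Big)\Big).$$
In particular it is $O(D\log(Kbn))$ in every dimension. A randomized perceptron that predicts by ordinary beam search attains this rate. Its training time can be exponential in $D$. We show that learners of this form need randomization and, under a standard complexity assumption, exponential time.

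## 1. Introduction

Structured predictors often spend most of their time on combinatorial inference. Pan and Srikumar (2018) proposed to observe such a predictor and learn a heuristic with which beam search imitates it. Their main theorem bounds the number of weight updates by $(R^2+2R_g)/\gamma^2$, where $R$ and $R_g$ bound differences of features and of path costs. It requires a *level margin*: some unit weight vector must score the correct partial output at least $\gamma$ above every incorrect one of the same length.

This hypothesis leaves little for the search to do. Under it, greedy search with the heuristic alone is perfect, and neither the beam nor the trained model's costs are needed. Yet in their experiments the heuristic alone performs poorly, and a second beam slot improves accuracy.

This leads to our question: *if some heuristic makes beam search succeed, how many mistakes does it take to learn one?* The obstacle is assigning blame. The correct node may be pushed out by descendants of an incorrect node that should have lost, many levels earlier, to another incorrect node. The reference output does not reveal which comparison went wrong.

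Our learner guesses that comparison, and it recovers from bad guesses by restarting at random. The table gives the dimension-free forms of our bounds, with $\kappa=b/(b-j)$.

| Hypothesis | Earlier bound | This paper |
|---|---|---|
| Level margin | $(R^2+2R_g)/\gamma^2$ | $\lfloor R^2/\gamma^2\rfloor$, a routine special case |
| At most $j<b$ exceptions per level | $\kappa^2D$, if no exception outranks the reference (Xu et al., 2009) | $O(D\log 2\kappa)$, for arbitrary exceptions |
| Beam search succeeds robustly | none known to us | $O(D\log(Kbn))$ |

Our contribution is the last two rows, their refinement to every dimension, and lower bounds that match up to absolute constants.

## 2. Notation and Preliminaries

### 2.1 Inference as Search

An input $\mathbf x$ has $K$ variables, each with $n\ge2$ labels. The nodes at level $k$ of its search tree are the assignments to the first $k$ variables. A node $v$ has a path cost $g(v)\in\mathbb R$ and features $\phi(v)\in\mathbb R^d$. We assume $\|\phi(v)-\phi(v')\|\le R$ for nodes on the same level. A weight vector $\mathbf w$ defines the priority
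$$p_{\mathbf w}(v)=g(v)-\mathbf w\cdot\phi(v),$$
and smaller priorities are preferred. The solver supplies a reference leaf $\mathbf y$. Its ancestor at level $k$ is $y_k$, and all other nodes are *bad*.

A *run* is a sequence of beams $B_0,\dots,B_K$. The beam $B_0$ holds the root, and $B_k$ is a subset of the set $C_k$ of children of $B_{k-1}$. We require $|B_k|=\min\{b,|C_k|\}$ for $0<k<K$, and $|B_K|=1$. A *comparison* of the run is a pair $(v,v')$ with $v\in B_k$ kept and $v'\in C_k\setminus B_k$ dropped. A run has at most $Kb^2n$ comparisons.

A run *fails* if $B_K\ne\{\mathbf y\}$. In that case let $k$ be the first level with $y_k\notin B_k$. The pairs $(v,y_k)$ with $v\in B_k$ are the *local* comparisons. There are $b$ of them if $k<K$, and one if $k=K$.

The *run of* $\mathbf u$ is ordinary beam search with priority $p_{\mathbf u}$, with ties resolved in favor of the lexicographically earlier node. Each of its comparisons satisfies $p_{\mathbf u}(v)\le p_{\mathbf u}(v')$.

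### 2.2 Online Learning

Examples $(\mathbf x_t,\mathbf y_t)$ arrive in a sequence that is fixed in advance and may be infinite. Repeated passes over a training set are one such sequence. A *proper* learner chooses a weight vector before seeing $\mathbf x_t$, and makes a mistake if the run of that vector fails. An *unrestricted* learner may inspect the whole tree and output any leaf. Both then receive $\mathbf y_t$.

## 3. Margins for Beam Search

Our hypothesis says that every way of failing involves a clearly wrong pruning decision.

**Definition 1.** A comparison $(v,v')$ is a *witness* for $\mathbf w$ and $\gamma>0$ if $p_{\mathbf w}(v)\ge p_{\mathbf w}(v')+\gamma$. The vector $\mathbf w$ has *pruning margin* $\gamma$ on an example if every failing run contains a witness.

Equivalently, search with $p_{\mathbf w}$ returns $\mathbf y$ whenever each priority is changed by less than $\gamma/2$. Indeed, a run produced by such priorities contains no witness. Conversely, a run without a witness is produced by lowering the priorities of its kept nodes, and raising all others, by slightly less than $\gamma/2$.

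On a finite training set there are finitely many runs. Hence any vector that succeeds under every tie-breaking has a positive pruning margin.

We also use an intermediate condition, modeled on the beam margin of Xu et al. (2009).

**Definition 2.** Let $0\le j<b$ and $\kappa=b/(b-j)$. The vector $\mathbf w$ has *$j$-level margin* $\gamma$ on an example if $p_{\mathbf w}(v)\ge p_{\mathbf w}(y_k)+\gamma$ holds for all but at most $j$ bad nodes $v$ on each level $k<K$, and for all bad leaves.

Under Definition 2, at least a $1/\kappa$ fraction of the local comparisons of any failing run are witnesses. It therefore implies Definition 1.

## 4. Learning the Speedup Classifier

The learner takes parameters $R$, $W$ and $\gamma$, and uses the step size $\eta=\gamma/R^2$.

> **Step**$(\mathbf u,\mathbf x,\mathbf y)$. Compute the run of $\mathbf u$. If it succeeds, return $\mathbf u$. Otherwise:
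> - with probability $1/2$, abort;
> - with probability $1/6$, return $\mathbf u$;
> - with probability $1/6$, draw a uniform comparison $(v,v')$ of the run;
> - with probability $1/6$, draw a uniform local comparison $(v,v')$.
>
> In the last two cases return $\mathbf u+\eta\,(\phi(v')-\phi(v))$.

> **Algorithm 1: Perceptron with restarts**
> 1. Draw $\mathbf u\sim\mathcal N(0,(W^2/d)I)$.
> 2. For $t=1,2,\dots$, perform lines 3–5.
> 3. Predict with the run of $\mathbf u$ on $\mathbf x_t$. Obtain $\mathbf y_t$ and store the example.
> 4. Set $\mathbf u\leftarrow\mathbf{Step}(\mathbf u,\mathbf x_t,\mathbf y_t)$.
> 5. If line 4 aborted, draw a fresh $\mathbf u$ as in line 1 and pass it through **Step** on examples $1,\dots,t$ in order. Repeat until such a pass ends without an abort.

A *trial* is a fresh Gaussian draw followed by calls to **Step** on successive examples. The replays in line 5 use stored references, so they involve no predictions and no solver calls. The vector used for prediction changes only after a mistake.

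**Mistake bound.** Let $D=R^2W^2/\gamma^2\ge1$, and define
$$\Psi(\lambda)=d\ln\Big(1+\frac{2D\min\{\lambda,d\}}{d}\Big).$$
Note that $\Psi(\lambda)\le\min\{2D\lambda,\ d\ln(1+2D)\}$.

**Theorem 1 (Mistake bound).** *Let $\|\mathbf w\|\le W$, and suppose one of the following holds.*

*(a) $\mathbf w$ has pruning margin $\gamma$ on all but $L$ terms of the sequence. Put $\lambda=\ln(6Kb^2n)$.*

*(b) $\mathbf w$ has $j$-level margin $\gamma$ on all but $L$ terms of the sequence. Put $\lambda=\ln(6\kappa)$.*

*Let $\Lambda=3\Psi(\lambda)+L\ln6$. The total number $M$ of mistakes of Algorithm 1 satisfies*
$$\mathbb E M\le2\Lambda,\qquad \Pr\big[M>8\Lambda+8\ln(2/\delta)\big]\le\delta\quad(0<\delta<1).$$
*The expected number of trials is at most $e^\Lambda$. If the sequence cycles through a finite training set and $L=0$, the algorithm almost surely settles on a weight vector consistent with that set.*

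*Proof.* See Section A of the supplementary material. ∎

The bound does not depend on the path costs or on the length of the sequence. The algorithm need not know $j$, $L$, or which case holds.

### 4.1 Avoiding Restarts under a Level Margin

A short warm-up preserves the speed and determinism of the earlier guarantee. Start at $\mathbf u=0$ and answer each of the first $\lfloor D\rfloor$ mistakes with an update on a local comparison. Switch to Algorithm 1 only if another mistake occurs. This adds at most $\lfloor D\rfloor+1$ mistakes. If $j=L=0$, every local comparison is a witness, and inequality (1) in Section A shows that the switch never happens.

Now assume the hypothesis of Pan and Srikumar, with unit vector $\mathbf w^\circ$ and level margin $\gamma^\circ$. For large $c$, the vector $c\mathbf w^\circ$ has $0$-level margin $c\gamma^\circ-R_g$. The corresponding $D=c^2R^2/(c\gamma^\circ-R_g)^2$ tends to $(R/\gamma^\circ)^2$ from above. So for large enough $c$, the warm-up converges within $\lfloor(R/\gamma^\circ)^2\rfloor$ updates. This is the classical perceptron argument with a suitable step size, and it removes their $R_g$ term.

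## 5. Lower Bounds

We examine Theorem 1 through two questions:

1. Can another learner make fewer mistakes?
2. Can a proper learner do as well deterministically, or in polynomial time?

### 5.1 Optimality of Algorithm 1

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds whenever $d\ge7$, $D\ge7200$, $n\ge2$ and $K\ge\lceil\log_nb\rceil+2$.*

*(a) If $b\ge2$, every unrestricted randomized learner makes at least $c\,\Psi(\ln(6Kb^2n))$ expected mistakes on some finite sequence on which a vector of norm at most $W$ has pruning margin $\gamma$.*

*(b) If $0\le j<b$, every proper randomized learner makes at least $c\,\Psi(\ln(6\kappa))$ expected mistakes on some finite sequence on which a vector of norm at most $W$ has $j$-level margin $\gamma$.*

The proof is in Section B. Part (a) shows that a wider beam, lookahead or a nonlinear predictor can gain at most a constant factor. A condition on the depth is natural, since for $K\le\lceil\log_nb\rceil$ nothing is pruned before the last level.

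### 5.2 Randomization and Running Time

**Theorem 3.** *Let $b=2$, $R=4$, $\gamma=1$, $W=\sqrt{A+1}$ and $d=An+1$ for an integer $A\ge1$, so that $D=16(A+1)$. Consider data on which some vector of norm at most $W$ has pruning margin $\gamma$.*

*(a) For $K=A+2$, every deterministic proper learner can be forced to make $n^A-1$ mistakes.*

*(b) Let $K=4$ and assume the Exponential Time Hypothesis. For no computable $f$ does an algorithm find a consistent weight vector, on every such training set of encoding length $S$, in time $f(D)\,S^{o(D)}$. The same holds for randomized algorithms under the randomized hypothesis.*

The proof is in Section C. Part (a) applies to the algorithm of Pan and Srikumar. On the same data, Algorithm 1 makes $O(A\log(An))$ expected mistakes.

For comparison with (b), Theorem 1 shows that Algorithm 1 finds a consistent vector with constant probability in time $(Kbn)^{O(D)}\mathrm{poly}(S)$. Here arithmetic and Gaussian draws are counted at unit cost.

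## 6. Discussion and Related Work

Perceptron training for inexact search was developed by Collins and Roark (2004), Daumé and Marcu (2005) and Huang et al. (2012), building on Novikoff (1962). Negrinho et al. (2018) give regret guarantees for surrogate beam losses.

Besides Pan and Srikumar (2018), the closest work is that of Xu et al. (2009). They introduced level and beam margins, gave a counterexample to an earlier convergence claim, and proved hardness results for finding consistent weights. Their beam margin lets $j$ bad nodes per level outrank the reference by at most $\delta_2$, while the rest trail it by $\delta_1$. For $b>b^*=(1+\delta_2/\delta_1)j$, they bound the number of updates by $(R/\delta_1)^2(1-b^*/b)^{-2}$. For lists of size $k$, the List Perceptron of Moran et al. (2023) makes at most $k(k+1)R^2/\gamma_k^2$ mistakes, where $\gamma_k$ separates the top label from the $(k+1)$st.

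Both results count a prediction as correct if the final beam contains the reference. Our upper bound holds for that convention too, with level $K$ treated like the others and the same proof. Theorem 1(b) then needs only $b>j$, drops $\delta_2$, and makes the quadratic factors logarithmic. Those earlier algorithms are deterministic and run in polynomial time, which ours does not.

Several of our ingredients are known.

- Forming experts by guessing the updates of a mistake-bounded learner appears in Auer and Long (1999) and Ben-David et al. (2009). Daniely et al. (2025) use a related expert construction for networks with margins.
- Algorithm 1 samples from a weighted majority distribution (Littlestone and Warmuth, 1994), lazily as in Maass (1991) and Geulen et al. (2010).
- The Gaussian integral is standard for Bayesian online learners (Kakade and Ng, 2004).
- Logarithmic costs of hidden choices arise in multiple-instance learning (Sabato and Tishby, 2012) and end-to-end autoregressive learning (Doron-Arad et al., 2026). Our proof of Theorem 2(a) embeds a multiple-instance problem in beam search.

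For general binary classes, Chase and Mehalel (2026) give a randomized proper learner whose bound has a logarithmic factor in the horizon. Theorem 1 has no such factor.

## 7. Conclusions

A speedup heuristic can be learned with finitely many mistakes whenever some heuristic makes beam search succeed robustly. We determined the optimal number up to a constant factor, jointly in margin, dimension, depth, width and label count. In high dimension, giving up the level margin costs a factor of order $\log(Kbn)$. The results are worst-case, and we have not studied how often restarts occur on real data.

---

# Supplementary Material

## A. Proof of the Mistake Bound Theorem

Let $Z_t$ be the probability that a single trial passes the first $t$ examples without aborting, with $Z_0=1$. We use two lemmas. The first bounds $Z_t$ from below, and the second relates it to the algorithm's mistakes.

**Lemma 1.** *Under either hypothesis of Theorem 1, $Z_t\ge e^{-\Lambda}$ for all $t$.*

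*Proof.* Let $(v,v')$ be a witness in the run of $\mathbf u$. Put $z=\phi(v')-\phi(v)$ and $\rho=\gamma/R$. Then
$$g(v)-g(v')+\mathbf w\cdot z\ge\gamma,\qquad g(v)-g(v')+\mathbf u\cdot z\le0.$$
Subtracting gives $(\mathbf w-\mathbf u)\cdot z\ge\gamma$, so
$$\|\mathbf w-\mathbf u-\eta z\|^2\le\|\mathbf w-\mathbf u\|^2-2\eta\gamma+\eta^2R^2=\|\mathbf w-\mathbf u\|^2-\rho^2.\tag{1}$$

Call a trial *lucky* if it leaves $\mathbf u$ unchanged at each failure on one of the $L$ exceptional terms, and updates on a witness at every other failure. A lucky trial never aborts. Given the past, a failure of the first kind is handled this way with probability at least $1/6$. A failure of the second kind is handled this way with probability at least $e^{-\lambda}$, using the uniform comparison in case (a) and the local comparison in case (b).

By (1), a trial that starts at $\mathbf u_0$ and stays lucky meets at most $m=\lfloor\|\mathbf w-\mathbf u_0\|^2/\rho^2\rfloor$ failures of the second kind. One more would permit an update making the squared distance negative. Hence
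$$Z_t\ge6^{-L}\,\mathbb E\,e^{-\lambda m}.$$
It remains to show $\mathbb E\,e^{-\lambda m}\ge e^{-3\Psi(\lambda)}$. Recall that $D=W^2/\rho^2$.

Suppose $\lambda\le d$, and put $s=2D\lambda/d$. Gaussian integration gives
$$\mathbb E\,e^{-\lambda m}\ge\mathbb E\,e^{-\lambda\|\mathbf w-\mathbf u_0\|^2/\rho^2}=(1+s)^{-d/2}\exp\Big(-\frac{\lambda\|\mathbf w\|^2}{\rho^2(1+s)}\Big).$$
We have $\lambda\|\mathbf w\|^2/\rho^2\le ds/2$ and $s/(1+s)\le\ln(1+s)$. So the right side is at least $(1+s)^{-d}=e^{-\Psi(\lambda)}$.

Suppose $\lambda>d$. We have $m=0$ on the open cube of side $2\rho/\sqrt d$ centered at $\mathbf w$. Since $\rho\le W$, points of this cube have norm at most $2W$. The Gaussian density there is therefore at least $(d/(2\pi W^2))^{d/2}e^{-2d}$. Thus
$$\Pr[m=0]\ge\Big(\frac{2}{\pi D}\Big)^{d/2}e^{-2d}\ge(10\sqrt D)^{-d}\ge(1+2D)^{-3d}=e^{-3\Psi(\lambda)}.\qquad∎$$

**Lemma 2.** *Let $X_t$ indicate that line 4 aborts in round $t$. The $X_t$ are independent, and $\mathbb EX_t=1-Z_t/Z_{t-1}$.*

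*Proof.* Let $\nu_t$ be the law of a trial's vector after $t$ examples, conditioned on no abort. We show by induction that, given $X_1,\dots,X_t$, the algorithm's vector after round $t$ has law $\nu_t$. For $t=0$ this is line 1.

Assume the claim for $t-1$ and condition on $X_1,\dots,X_{t-1}$. Line 4 continues a trial conditioned to have passed $t-1$ examples, so it aborts with probability $1-Z_t/Z_{t-1}$. If it does not abort, the new vector has law $\nu_t$. If it does, line 5 samples from $\nu_t$ by rejection, and terminates almost surely because $Z_t>0$.

This proves the claim. The conditional abort probability does not depend on $X_1,\dots,X_{t-1}$, which gives independence. ∎

**Proof of Theorem 1.** Let $X=\sum_tX_t$. The two lemmas give
$$\mathbb EX\le\sum_t\ln(Z_{t-1}/Z_t)\le\Lambda.$$
Line 4 aborts only after a mistake, and then with probability $1/2$. Hence $\mathbb EM=2\,\mathbb EX\le2\Lambda$.

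By independence, $\mathbb Ee^X\le e^{(e-1)\Lambda}\le e^{2\Lambda}$. The abort decisions at successive mistakes can be drawn in advance as fair coins. If $M\ge r$, then either the first $r$ coins show at most $r/4$ aborts, or $X>r/4$. The inequalities of Hoeffding and Markov give
$$\Pr[M\ge r]\le e^{-r/8}+e^{2\Lambda-r/4}.$$
This is at most $\delta$ for $r=\lceil8\Lambda+8\ln(2/\delta)\rceil$.

An abort in round $t$ leads to $1/Z_t$ new trials on average. The expected total is
$$1+\sum_t\Big(\frac1{Z_t}-\frac1{Z_{t-1}}\Big)\le e^\Lambda.$$

Finally, $M$ is almost surely finite, and the vector stays fixed after the last mistake. If the sequence cycles through a training set, that vector succeeds on all of it. ∎

## B. Proof of Theorem 2

We hide a string of digits in $\mathbf w$ and then build search trees that reveal the digits slowly. Throughout, $g\equiv0$, and the *score* of $v$ is $\mathbf w\cdot\phi(v)$. A witness is thus a comparison whose dropped node outscores its kept node by the margin.

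Call positive integers $(q,A,J)$ *admissible* if $1+6qA\le d$ and $72A\cdot100^J\le D$. Put $\varepsilon=10^{-J}/\sqrt A$.

**Lemma 3.** *Let $(q,A,J)$ be admissible. Each string of $AJ$ digits from $\{0,1\}^q$ can be assigned a vector $\mathbf w\in\mathbb R^d$, with first coordinate $1$ and norm at most $\sqrt2$, so that the following holds. For each position there are vectors $\psi_i$, $i\in\{0,1\}^q$, of norm at most $\sqrt2$ and depending only on the earlier digits, such that*
$$\mathbf w\cdot\psi_i\ge\varepsilon\ \text{ if $i$ is the digit at that position},\qquad\mathbf w\cdot\psi_i\le-\varepsilon\ \text{ otherwise}.$$

*Proof.* Consider the unit vectors in $\{\pm(6q)^{-1/2}\}^{6q}$. By Hoeffding's inequality, each has inner product above $1/2$ with at most an $e^{-3q/4}<2^{-q}$ fraction of them. Greedy selection therefore yields $2^q$ vectors $c_i$ with pairwise inner products at most $1/2$.

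After the first coordinate, reserve $A$ blocks of $6q$ coordinates, and set any remaining coordinates to zero. Let $r=0.9/\sqrt A$. A block stores $J$ consecutive digits $i_0,\dots,i_{J-1}$ as
$$\theta=\sum_{s=0}^{J-1}r\,10^{-s}c_{i_s}.$$
Then $\|\theta\|\le10r/9=1/\sqrt A$, so $\|\mathbf w\|^2\le2$.

For position $s$ of this block, let $\theta_{<s}$ be the sum of the earlier terms. Let $\psi_i$ equal $c_i$ on the block, have first coordinate $-c_i\cdot\theta_{<s}-\frac34r10^{-s}$, and vanish elsewhere. That coordinate has absolute value at most $10r/9\le1$, so $\|\psi_i\|\le\sqrt2$. Moreover,
$$\mathbf w\cdot\psi_i=r10^{-s}\Big(c_i\cdot c_{i_s}-\frac34+\xi\Big),\qquad|\xi|\le\frac19.$$
The bracket is at least $5/36$ if $i=i_s$, and at most $-5/36$ otherwise. Finally, $\frac5{36}r10^{-s}\ge\varepsilon$. ∎

**Lemma 4.** *Let $d\ge7$ and $D\ge7200$. If $Q\ge1$ is an integer and $0<\lambda\le8Q$, there is an admissible triple with $q\le Q$ and $\Psi(\lambda)=O(AJq)$, with an absolute constant.*

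*Proof.* Put $E=D/7200$ and
$$q=\min\Big\{Q,\Big\lfloor\frac{d-1}6\Big\rfloor\Big\},\quad A_0=\Big\lfloor\frac{d-1}{6q}\Big\rfloor,\quad A=\min\{A_0,\lfloor E\rfloor\},\quad J=1+\Big\lfloor\log_{100}\frac EA\Big\rfloor.$$
This triple is admissible. Also $\min\{\lambda,d\}\le12q$ and $6qA_0\le d\le12qA_0$.

If $E<A_0$, then $A\ge E/2$, and $\Psi(\lambda)\le24Dq=O(Aq)$. Otherwise $A=A_0$, and
$$\Psi(\lambda)\le12qA\ln(1+4D/A)\le12qA\ln(1+28800\cdot100^J)=O(AJq).\qquad∎$$

Call a node *high*, *neutral* or *low* if its feature vector is $3e_1$, $0$ or $-3e_1$. These nodes have scores $3$, $0$ and $-3$, whereas $|\mathbf w\cdot\psi_i|\le2$.

Both constructions below have features of norm at most $3$ and margin $\varepsilon$. To meet the given $R$ and $W$, multiply the features by $R/6$ and $\mathbf w$ by $W/\sqrt2$. By admissibility, the margin becomes $\varepsilon RW/\sqrt{72}\ge RW/\sqrt D=\gamma$.

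In both parts we draw the digits independently and uniformly, and treat them in order. Averaging over the random sequence then gives a fixed one.

**Proof of part (a).** Put
$$h=\lceil\log_nb\rceil,\qquad N=(K-h-1)(b-1)(n-1)\ge1,\qquad Q=1+\lfloor\log_2N\rfloor.$$
Since $h\le b-1$, we have $K\le(K-h-1)(h+2)\le3(K-h-1)(b-1)$. With $b\le2(b-1)$ and $n\le2(n-1)$, this gives $\ln(6Kb^2n)\le\ln(144N^3)\le8Q$. Take $(q,A,J)$ from Lemma 4.

Choose $b$ distinct nodes on level $h$ and extend them to root-to-leaf paths $P_0,\dots,P_{b-1}$. For each digit and each of its $q$ bit positions, form one example as follows.

- On levels up to $h$, the nodes of these paths are high.
- On levels $h+1,\dots,K-1$, the node of $P_0$ is neutral and those of $P_1,\dots,P_{b-1}$ are high.
- The high nodes on levels $h+1,\dots,K-1$ have $N$ siblings in total. To $2^{q-1}\le N$ of these, assign the vectors $\psi_i$ whose index $i$ has a $1$ in the given bit position. Call these nodes *probes*.
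- On level $K$, the leaf of $P_0$ is high and the leaf of $P_1$ is neutral.
- Every other node is low.

The reference is the leaf of $P_\beta$, where $\beta\in\{0,1\}$ is the value of the hidden bit.

We check that every run without a witness succeeds. By induction on the level, such a run keeps every high node on levels before $K$. Indeed, these nodes are candidates and there are at most $b$ per level. Dropping one would mean keeping a node of score at most $2$, which is a witness. It follows that every probe is a candidate.

If $\beta=0$, all probes have score at most $-\varepsilon$. The same counting argument shows that the run keeps $P_0$ on every level before $K$. The high leaf of $P_0$ is then selected.

If $\beta=1$, some probe has score at least $\varepsilon$. On its level, keeping the node of $P_0$ along with the $b-1$ high nodes would drop that probe and create a witness. So $P_0$ is lost. The leaf of $P_1$ is then the only final candidate that is not low, and it is selected.

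Thus $\mathbf w$ has pruning margin $\varepsilon$. Each input depends only on earlier digits and on the bit position. Its bit $\beta$ is therefore a fair coin, independent of everything the learner has seen. Any learner makes at least $AJq/2$ expected mistakes, and Lemma 4 finishes the proof. ∎

**Proof of part (b).** Put $Q=\lfloor\log_2(1+\kappa)\rfloor\ge1$. Then $\ln(6\kappa)\le8Q$. Take $(q,A,J)$ from Lemma 4.

Let $h=\lfloor\log_nb\rfloor+1$. Then $h<K$ and $n^{h-1}\le b<n^h$, so every node on level $h$ is a candidate in every run. The reference is always the lexicographically last leaf. On each level other than $h$, its ancestor is high and the bad nodes are low.

Let $i^*$ be the current digit. For each $i\ne i^*$, define example $i$ by these features on level $h$.

- The node $y_h$ has feature $-\psi_i$.
- Exactly $b$ bad nodes have features $-\psi_{i'}$ with $i'\ne i$, and each such $i'$ is used at least $b-j$ times. This is possible because $(2^q-1)(b-j)\le\kappa(b-j)=b$. The assignment is chosen without reference to $i^*$.
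- The remaining nodes are low.

The node $y_h$ has score at least $\varepsilon$. The low nodes and those carrying $-\psi_{i^*}$ have score at most $-\varepsilon$. At most $j$ bad nodes remain, so $\mathbf w$ has $j$-level margin $\varepsilon$.

Present independent uniform examples $i\ne i^*$ until all have appeared, and then move to the next digit. Before any draw, condition on the earlier digits, the past draws and the learner's coins. The digit $i^*$ is uniform on the unseen indices, of which there are at least two.

Let $\mathbf u$ be the learner's vector, and let $\hat\imath$ be the first index maximizing $\mathbf u\cdot\psi_i$. With probability at least $1/2$ we have $\hat\imath\ne i^*$. Hence example $\hat\imath$ is drawn with probability at least $1/(2(2^q-1))$. On that example, $b$ bad nodes score at least as well as $y_h$ under $\mathbf u$. Since $y_h$ loses ties, the learner errs.

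The expected number of draws for this digit is $(2^q-1)H_{2^q-1}$, where $H_m=\sum_{i\le m}1/i\ge\ln(m+1)$. Each digit therefore causes at least $(q\ln2)/2$ expected mistakes. Summing over the $AJ$ digits and applying Lemma 4 finishes the proof. ∎

## C. Proof of Theorem 3

Let $g\equiv0$, and use an orthonormal basis consisting of $e_0$ and the $e_{a,i}$ with $a\in[A]$, $i\in[n]$. Given distinct $a_1,\dots,a_r\in[A]$ and a forbidden set $F\subseteq[n]^r$, we define an example of depth $K=r+2$ with reference $\mathbf y=(n,\dots,n)$. Call a node a *reader* if its first label is $1$.

On the levels $1,\dots,r+1$, the features are:

- $2e_0$ for $y_k$;
- $0$ for the reader $(1)$;
- $e_{a_s,i_s}-\frac1n\sum_ie_{a_s,i}$ for the reader $(1,i_1,\dots,i_s)$ with $1\le s\le r$;
- $-2e_0$ for all other nodes.

On level $K$, the leaf $\mathbf y$ has feature $e_0$. Readers with $(i_1,\dots,i_r)\in F$ have feature $2e_0$, and all other leaves have feature $0$. Every feature has norm at most $2$, so $R=4$ is valid.

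Call $\iota\in[n]^A$ *allowed* if $(\iota_{a_1},\dots,\iota_{a_r})\notin F$. For any vector $\mathbf u$, let $\iota_a(\mathbf u)$ be the first index $i$ maximizing $\mathbf u\cdot e_{a,i}$.

**Lemma 5.** *If $\iota$ is allowed, then $\mathbf w=e_0+\sum_ae_{a,\iota_a}$ has pruning margin $1$. If the run of a vector $\mathbf u$ succeeds, then $\iota(\mathbf u)$ is allowed.*

*Proof.* For the first claim, consider a run without a witness. By induction, on each level before $K$ it keeps $y_k$ and the reader following $\iota$. Indeed, these two nodes are candidates and outscore all other candidates by at least $1$. On level $K$, the leaf $\mathbf y$ has score $1$ and the other candidates have score $0$. So the run succeeds.

For the second claim, we must have $\mathbf u\cdot e_0>0$, since otherwise a sibling of $\mathbf y$ would be preferred to it. On levels $1,\dots,K-1$, the beam holds $y_k$ and one other node, and bad nodes that are not readers have negative score under $\mathbf u$. The first reader has score $0$. On each subsequent level before $K$, the scores of a reader's children sum to zero, so the best of them is nonnegative. The second node of the beam is therefore always the reader following $\iota(\mathbf u)$. If this tuple were forbidden, a final candidate would have score $2\,\mathbf u\cdot e_0$ and would beat $\mathbf y$. ∎

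**Proof of Theorem 3.** For (a), take $r=A$ and $a_s=s$. When the learner holds $\mathbf u$, present the example with $F=\{\iota(\mathbf u)\}$. By Lemma 5 the learner errs. After $n^A-1$ rounds some tuple has never been forbidden. Its vector has norm $\sqrt{A+1}$ and pruning margin $1$ on every example. The learner is deterministic, so this sequence can be fixed in advance.

For (b), we use the theorem of Chen et al. (2006): under the Exponential Time Hypothesis, for no computable $f$ can the existence of an $A$-clique in an $n$-vertex graph be decided in time $f(A)\,n^{o(A)}$.

Given a graph on $[n]$, form one example with $r=2$ for each pair $a_1<a_2$ in $[A]$. Let $F$ consist of all pairs of equal or nonadjacent vertices. This training set has encoding length $(An)^{O(1)}$.

By Lemma 5, an $A$-clique gives a vector of norm $\sqrt{A+1}$ with pruning margin $1$. Conversely, any consistent vector $\mathbf u$ gives the clique $\iota(\mathbf u)$. Run the supposed algorithm for its time bound and test whether its output gives a clique. Since $D=16(A+1)$, this decides the clique problem in time $f'(A)\,n^{o(A)}$ for a computable $f'$, a contradiction. The reductions are deterministic, so the randomized statement follows in the same way. ∎
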